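# Least Cost Budgets for Dynamic Output Feedback Synchronization from Given Initial States: Inapproximability and a Topology Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how far the criteria of Xi, Wang, Liu and Wang for synchronization with a given cost budget can be improved. Their protocol and quadratic index are retained, and the data are the initial states and the agent dynamics, of arbitrary order $n$. For leaderless networks of $N$ agents, consider any polynomial-time constructible family of connected undirected graphs of unbounded size that contains no uniformly weighted complete graph. On this family, approximating the least cost budget within the factor $2^{(nN)^c}$ is shown to be NP-hard for every fixed $c$. The same holds for leader-following networks with undirected follower interactions, where the only excluded topology is the uniformly weighted star centered at the leader. On the two excluded topologies, the least budget is the value of a semidefinite program. All hard instances are fully actuated and detectable, so the difficulty is caused by the budget alone.

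**Index Terms.** Multiagent network, guaranteed-cost synchronization, cost budget, computational complexity.

## I. Introduction

Synchronization of identical linear agents is a basic task in formation control, sensor networks and multiple robot systems. Without a performance requirement it is well understood for both leaderless and leader-following structures. If the agents are stabilizable and detectable, the gains of an observer-type protocol can be computed from Riccati equations of the size of one agent [1], [2].

Limited energy makes the design harder. Cao and Ren [3] studied linear quadratic optimal consensus of first-order agents, where the optimal topology is complete. Xi, Wang, Liu and Wang [4] treated high-order agents with output feedback and a cost budget fixed in advance. They gave sufficient conditions, which take the initial states as data, and an iterative algorithm for checking them. This approach was extended to descriptor agents in [5]. Jiao, Trentelman and Camlibel gave sufficient conditions for a prescribed cost under static feedback [6] and for an $H_2$ index under output feedback [7], and pointed out that the optimal problems are nonconvex. These works do not determine how close a tractable criterion can come to the least feasible budget.

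For isolated systems, Blondel and Tsitsiklis [8] proved that stabilization by a bounded static gain is NP-hard. The same was recently proved for unrestricted static output feedback by Löfberg [9], Ahmadi *et al.* [10], Barkai and Shames [11] and Liu [12], in the strong sense in [10] and [12]. These results do not settle the budget problem. The protocol of [4] has full order, its two gains are unstructured, and synchronizing gains are easy to find.

Two questions are therefore addressed here: (i) can a polynomial-time criterion have a guaranteed degree of conservatism, and (ii) how does the answer depend on the topology? For given initial states and growing agent order and network size, even an exponential factor cannot be guaranteed unless P = NP. This holds on every efficiently constructible family of the topologies considered in [4] that avoids two graphs, the uniform complete graph and the uniform leader-centered star. On those two, the problem is convex.

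Compared with closely related works, this paper has two new features. The first is a lower bound on the conservatism of all polynomial-time criteria. The second is that the topology is prescribed rather than chosen by the reduction. The key step shows that, in a large network with two distinct nonzero eigenvalues, a small budget can force the free observer gain to act as a static output feedback. The proofs borrow residual generators from fault detection [13], the Grassmannian normalization of gains from [14], and the elimination of controller variables from [15].

Section II describes the problem. Sections III and IV treat leaderless and leader-following networks, respectively. Section V gives examples, and Section VI concludes.

*Notations:* $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the induced norm, $\|\cdot\|_F$ the Frobenius norm and $\|\cdot\|_2$ the norm of $L_2[0,\infty)$. The $i$th coordinate vector is $e_i$, and $\mathbf 1$ is the all-one vector. We write $I_d=[E_1,E_2]$, where $E_1$ has two columns. The Laplace transform of $z(t)$ is $\tilde z(s)$, so $|\tilde z(s)|\le\|z\|_2$ for real $s\ge1$.

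## II. Preliminaries and Problem Description

### A. Preliminaries on graph theory

A leaderless topology is a connected undirected graph on $N$ vertices, with positive rational weights $w_{ji}$ and neighbor sets $N_j$. Its Laplacian matrix $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$ and orthonormal eigenvectors $U_1,\dots,U_N$. One has $\lambda_2=\lambda_N=\lambda$ if and only if $L=\lambda(I_N-N^{-1}\mathbf 1\mathbf 1^T)$. Such a graph is called a *uniform complete graph*.

*Definition 1:* A *family* is a sequence of topologies $G_1,G_2,\dots$ such that $G_k$ has at least $k$ vertices and can be computed in time polynomial in $k$.

### B. Problem description

The agents are
$$\dot x_j=Ax_j+Bu_j,\qquad y_j=Cx_j,\qquad j=1,\dots,N,\tag{1}$$
with $x_j\in\mathbf R^n$ and $y_j\in\mathbf R^d$. Put $\epsilon_{ij}=x_i-x_j-\phi_i+\phi_j$. For $Q>0$ and $R>0$, the protocol and the index of [4] are
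$$\begin{aligned}
\dot\phi_j&=(A+BK_u)\phi_j+K_\phi C\sum_{i\in N_j}w_{ji}\epsilon_{ij},\qquad \phi_j(0)=\mathbf 0,\qquad u_j=K_u\phi_j,\\
J_{\rm s}&=\int_0^\infty\sum_{j=1}^N\Big(u_j^TRu_j+\sum_{i\in N_j}w_{ji}\epsilon_{ij}^TQ\epsilon_{ij}\Big){\rm d}t.
\end{aligned}\tag{2}$$

Let $x$ and $\phi$ be the stacked states. Set $\hat x_j=(U_j^T\otimes I_n)x$, $\hat\phi_j=(U_j^T\otimes I_n)\phi$ and $\zeta_j=\hat x_j-\hat\phi_j$. As in [4], $\hat\phi_1\equiv\mathbf 0$, and for $j\ge2$,
$$\dot\zeta_j=(A+\lambda_jK_\phi C)\zeta_j,\qquad \dot{\hat\phi}_j=(A+BK_u)\hat\phi_j-\lambda_jK_\phi C\zeta_j,\tag{3}$$
with $\zeta_j(0)=\hat x_j(0)$. Moreover,
$$J_{\rm s}=\sum_{j=2}^N\int_0^\infty\big(\hat\phi_j^TK_u^TRK_u\hat\phi_j+2\lambda_j\zeta_j^TQ\zeta_j\big){\rm d}t.\tag{4}$$

*Definition 2:* Real gains $K_u,K_\phi$ are *admissible* if $A+BK_u$ and $A+\lambda_jK_\phi C$ $(j=2,\dots,N)$ are Hurwitz. For a given $x(0)$, a budget $J_{\rm s}^*$ is *feasible* if some admissible gains give $J_{\rm s}\le J_{\rm s}^*$. The *least cost budget* $J_{\min}$ is the infimum of the feasible budgets.

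*Remark 1:* The criteria of [4] are sufficient conditions for feasibility in this sense. Synchronization is required from all initial states, while the budget refers to the given one, since $J_{\rm s}$ scales quadratically with $x(0)$. No bound is imposed on the gains.

### C. Conventions on magnitudes

The reductions start from *set splitting*. Given nonempty sets $\mathcal S_1,\mathcal S_2,\dots$ of at most three elements each, one asks whether the elements can be colored red and blue so that every set contains both colors. This problem is NP-complete [16, Problem SP4]. Let $\nu$ be the size of the instance. All dimensions below are polynomial in $\nu$.

A quantity is *moderate* if its norm is at most $2^{p(\nu)}$, where the polynomial $p$ depends only on the family. In particular, $p$ does not depend on unknown gains or on the small parameters $\varepsilon$ and $\delta$. The symbol $O(\varepsilon)$ denotes a scalar or matrix whose norm is at most a moderate multiple of $\varepsilon$. "Small enough" means below the reciprocal of a suitable moderate number. The polynomials involved are fixed, so a reduction can compute such thresholds.

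Three standard facts are used.

1. For a rational matrix of polynomial bit size, the reciprocals of the nonzero singular values are moderate.
2. The reciprocals of the gaps between distinct eigenvalues of $L$ are moderate. The multiplicities, and polynomially many digits of the eigenvalues, can be computed in polynomial time [17, Ch. 10]. Spectral projectors and pivoted Gram–Schmidt then give orthonormal eigenvectors to the same accuracy.
3. Call a moderate matrix $M$ *well damped* if $1/\det(sI-M)$ is uniformly moderate on ${\rm Re}\,s\ge0$. Its resolvent is then $O(1/(1+|s|))$ there, by Cramer's rule. Hence $\dot z=Mz+f$ implies $\|z\|_2=O(|z(0)|+\|f\|_2)$.

The following lemma turns an approximate constraint on an arbitrarily large gain into a small perturbation of the plant.

*Lemma 1:* Let the columns of $E$ be distinct coordinate vectors, and let $\Theta$ be a rational matrix of polynomial bit size with $\ker\Theta={\rm im}\,E$. Suppose that $|\Theta Xv|\le O(\varepsilon)(|v|+|Xv|)$ for all $v$, with $\varepsilon$ small enough. Then
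$$X=O(\varepsilon)+(E+O(\varepsilon))K,\qquad K=E^TX.$$

*Proof:* Put $X_\perp=X-EK$. By Fact 1, $|X_\perp v|\le O(\varepsilon)(|v|+|Kv|+|X_\perp v|)$, and the last term can be absorbed. So the linear map $(v,Kv)\mapsto X_\perp v$ on the graph of $K$ has norm $O(\varepsilon)$. Extending it by zero on the orthogonal complement gives $X_\perp=O(\varepsilon)+O(\varepsilon)K$. $\Box$

## III. Least Cost Budgets for Leaderless Multiagent Networks

This section proves the following lower bound and then shows that its one exception is necessary.

*Theorem 1:* Fix a positive integer $c$ and a family that contains no uniform complete graph. Consider instances with a topology from this family, rational $A,C,Q,R,x(0)$ and $J_{\rm s}^*>0$, $B=I_n$, and $(A,C)$ detectable. It is NP-hard to distinguish the following cases:

- the budget $J_{\rm s}^*$ is feasible;
- the budget $2^{(nN)^c}J_{\rm s}^*$ is not feasible.

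The proof first encodes set splitting in a static feedback problem. That problem is then embedded in the network in one of two ways, according to the spectrum of $L$.

### A. A robust static feedback problem

NP-hardness of static output feedback is known [9]–[12], also with two inputs [12]. The embeddings need more. Negative instances must tolerate perturbations of the plant, and positive instances must tolerate variations of two scalar parameters. A direct proof is therefore given.

*Lemma 2:* From a set splitting instance one can compute in polynomial time integers $d\ge4$ and $\rho\ge1$, and a $d\times d$ transfer matrix $F(s)=C_f(sI-A_f)^{-1}B_f$ with rational data. Here $A_f$ is well damped, $(A_f,E_2^TC_f)$ is observable, $\|F(s)\|\le1$ for real $s\ge1$, and the following hold.

(a) If the instance is splittable, there is a moderate $K_*\in\mathbf R^{2\times d}$ such that
$$\big|\det\big((s+1)I+\sigma F(s)+\mu E_1K_*\big)\big|\ge1/8$$
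whenever ${\rm Re}\,s\ge0$, $-1\le\sigma\le1$ and $\mu\ge\rho$.

(b) Suppose the instance is not splittable. Let moderate $A',B',C'$ and a monic Hurwitz polynomial $\pi$ satisfy
$$\det(sI-A'+B'KC')=\pi(s)\det\big((s+1)I+F(s)+E_1K\big)\tag{5}$$
for all $K\in\mathbf R^{2\times d}$. Then, for small enough $\varepsilon$, no real matrix of the form
$$A'+O(\varepsilon)-(B'+O(\varepsilon))K(C'+O(\varepsilon))$$
is Hurwitz, however large $K$ is.

*Proof:* **Step 1: tests.** Let $d=2+2\sum_k|\mathcal S_k|$, and name the vectors $e_3,\dots,e_d$ as $f_{ik},g_{ik}$ $(i\in\mathcal S_k)$. Let $F_1,F_2,\dots$ list the following $d\times d$ matrices.

- *Pair tests* $[\pm a,\pm b]E_1^T$, with all four choices of signs. The pairs $(a,b)$ are $(e_i/8,e_{i'}/8)$ for all $1\le i,i'\le d$, and $(10g_{ik},10f_{ik'})$ for all $k,k'$ and $i\in\mathcal S_k\cap\mathcal S_{k'}$.
- *Set tests* $10\chi(e_r-p)^T$, two for each $k$. Either $r=1$ and $\chi=\sum_{i\in\mathcal S_k}f_{ik}$, or $r=2$ and $\chi=\sum_{i\in\mathcal S_k}g_{ik}$. The vector $p$ is one of the summands of $\chi$.

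For $S\in\mathbf R^{2\times d}$, put $W(S)=E_1S+E_2E_2^T$. The identity $\det(I+XY)=\det(I+YX)$ gives
$$\det\big(I+zW(S)F_l\big)=\begin{cases}\det\big(I_2+zS[\pm a,\pm b]\big)&\text{for a pair test},\\ 1+10z\big((S\chi)_r-1\big)&\text{for a set test}.\end{cases}\tag{6}$$

**Step 2: one frequency for each test.** The hidden constants in the terms $O(1/\rho)$ below do not depend on $\rho$. We fix $\rho$ as a moderate integer large enough for these estimates.

Factor $F_l=M_lV_l$ with $M_l\in\mathbf Q^{d\times2}$. Let $M_l'=M_l+c_l\rho^{-1}[e_3,e_4]$, where $c_l\in\{1,2,3\}$ makes rows 3 and 4 independent. This is possible because a monic quadratic has at most two roots. Define
$$\omega_l=\rho^{-2l},\qquad h_l(s)=\frac{4\omega_ls}{(s+\omega_l)^2},\qquad F(s)=\sum_lh_l(s)M_l'V_l.$$
Realize each $h_lI_2$ minimally and connect the blocks in parallel. Then $A_f$ is well damped. The blocks have different poles and each $E_2^TM_l'$ is injective, so $(A_f,E_2^TC_f)$ is observable.

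For ${\rm Re}\,s\ge0$ one has $|s+\omega_l|^2\ge|s|^2+\omega_l^2$. Hence $|h_l(s)|\le2$, and $|h_l(s)|\le4/\rho$ unless $\omega_l/\rho<|s|<\rho\omega_l$. These intervals are disjoint. So for each such $s$ there are $l$ and $z$ with
$$F(s)=zF_l+O(1/\rho),\qquad|z|\le2.\tag{7}$$
One can take $z=0$ if $|s|\ge1/\rho$, and $z=1$ if $s=\omega_l$. In particular, $\|F(s)\|\le1$ for $s\ge1$.

**Step 3: proof of (a).** In each $\mathcal S_k$ choose a red element $i$ and a blue element $i'$. Set $S_*f_{ik}=[1,0]^T$ and $S_*g_{i'k}=[0,1]^T$, and let all other columns of $S_*$ vanish.

For $S=S_*$ and $|z|\le2$, every value in (6) has modulus at least $1/4$:

- A set test gives 1.
- For a pair $(10g_{ik},10f_{ik'})$, the matrix $S_*[\pm a,\pm b]$ has zero diagonal and at most one nonzero entry, since $i$ has one color. The value is 1.
- For the remaining pairs, $\|zS_*[\pm a,\pm b]\|\le2\sqrt2/8<1/2$.

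Let $K_*=E_1^T-S_*$ and
$$D=(s+1)I+\mu E_1K_*=\begin{bmatrix}(s+1+\mu)I_2&-\mu S_*E_2\\0&(s+1)I\end{bmatrix}.$$
For ${\rm Re}\,s\ge0$ and $\mu\ge\rho$, one has $|\det D|\ge1$ and $\|D^{-1}\|\le1+\|S_*\|$. If also $|s|<1/\rho$, then $D^{-1}=W(S_*)+O(1/\rho)$. In all cases, (7) gives
$$\det(D+\sigma F(s))=\det D\cdot\big[\det\big(I+\sigma zW(S_*)F_l\big)+O(1/\rho)\big].$$
This proves (a).

**Step 4: proof of (b).** Suppose that $\bar A-\bar BK\bar C$ is Hurwitz, where $(\bar A,\bar B,\bar C)=(A',B',C')+O(\varepsilon)$. Choose a positive definite $K_0\in\mathbf R^{2\times2}$ such that $[T,S]$ has orthonormal rows, where
$$T=[t_1,t_2]=K_0(I_2+KE_1),\qquad S=K_0[I_2,\,-KE_2].$$
Then $\|K_0\|\le1$ and $\|K_0K\|\le3$. Stability implies
$$\det\begin{bmatrix}\omega_lI-\bar A&-\bar B\\K_0K\bar C&K_0\end{bmatrix}=\det K_0\,\det(\omega_lI-\bar A+\bar BK\bar C)>0.$$
The block matrix is moderate, so removing the perturbations changes its determinant by $O(\varepsilon)$. Since $\pi(\omega_l)\ge\omega_l^{\deg\pi}$, (5) gives
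$$\det K_0\,\det\big((\omega_l+1)I+F(\omega_l)+E_1K\big)\ge-O(\varepsilon).$$
Move $K_0$ into the first two rows, so that $K$ appears only through $K_0K$. By (7), the left side differs by $O(1/\rho)$ from $\tau_l=\det K_0\,\det(I+F_l+E_1K)$. Choosing first $\rho$ and then $\varepsilon$, we obtain
$$\tau_l\ge-\theta\quad\text{for all }l,\qquad\theta=\frac1{128(d+2)}.\tag{8}$$

For a pair test, a Schur complement gives $\tau_l=\det[t_1\pm Sa,\ t_2\pm Sb]$. Averaging (8) over any two of the four sign choices yields
$$\max\big\{|\det[Sa,t_2]|,\ |\det[t_1,Sb]|,\ |\det[Sa,Sb]|\big\}\le\det T+\theta.\tag{9}$$
Thus $\det T\ge-\theta$. By the pairs $(e_i/8,e_{i'}/8)$, every other $2\times2$ minor of $[T,S]$ has modulus at most $64(\det T+\theta)$. The squares of all the minors sum to 1 by the Cauchy–Binet formula, so some minor has modulus at least $128\theta$. Whichever minor this is, it follows that $\det T\ge\theta$.

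Put $\bar S=T^{-1}S$, so that $(I+E_1K)^{-1}=W(\bar S)$. Then $\tau_l=\det T\,\det(I+W(\bar S)F_l)$, and $\tau_l/\det T\ge-1$. By (6), the set tests give
$$\sum_{i\in\mathcal S_k}(\bar Sf_{ik})_1\ge\frac45,\qquad\sum_{i\in\mathcal S_k}(\bar Sg_{ik})_2\ge\frac45.\tag{10}$$
Dividing (9) by $\det T$ for the pairs $(10g_{ik},10f_{ik'})$ gives
$$|(\bar Sg_{ik})_1|\le\tfrac15,\qquad|(\bar Sf_{ik'})_2|\le\tfrac15,\qquad|\det[\bar Sg_{ik},\bar Sf_{ik'}]|\le\tfrac1{50}.$$
Hence
$$|(\bar Sf_{ik'})_1(\bar Sg_{ik})_2|\le3/50<(4/15)^2.\tag{11}$$

Color $i$ red if $(\bar Sf_{ik'})_1\ge4/15$ for some $k'$, and blue otherwise. By (10), each $\mathcal S_k$ contains a red element and an element with $(\bar Sg_{ik})_2\ge4/15$. The latter is blue by (11). So the instance is splittable, a contradiction. $\Box$

### B. Embedding the feedback problem in the network

For a matrix $H$, define
$$\mathcal E=\Big(\sum_{j=2}^N\|H\zeta_j\|_2^2\Big)^{1/2},$$
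which does not depend on the choice of eigenvectors.

A topology is said to *encode* the set splitting instance if there is $\varepsilon>0$, with $1/\varepsilon$ moderate, such that the following holds. For every power $\delta\le\varepsilon$ of $1/2$, one can compute moderate rational $A,C,H,x(0)$ in time polynomial in $\nu$ and $\log(1/\delta)$. Their dimensions do not depend on $\delta$, the pair $(A,C)$ is detectable, and:

- **(E1)** If the instance is splittable, some moderate $K_\phi$ makes all $A+\lambda_jK_\phi C$ $(j\ge2)$ well damped and gives $\mathcal E=O(\delta)$.
- **(E2)** Otherwise, every $K_\phi$ that makes these matrices Hurwitz gives $\mathcal E>\varepsilon$.

In the next two lemmas, $L$ has bit size polynomial in $\nu$.

*Lemma 3:* A topology with at least $d(d+1)$ distinct nonzero eigenvalues encodes the instance.

*Proof:* **Construction.** Put $\Delta(s)=(s+1)I+F(s)$ and
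$$A_0=\begin{bmatrix}-I_d&-C_f\\B_f&A_f\end{bmatrix},\qquad C_0=[I_d,0],\qquad B_0=C_0^TE_1.$$
The triple $(A_0,B_0,C_0)$ satisfies (5) with $\pi(s)=\det(sI-A_f)$. Define the residual generator $\Gamma(s)=(s+1)^{-2}E_2^T\Delta(s)$. Eliminating the second block of the state gives
$$\Theta(s):=\Gamma(s)C_0(sI-A_0)^{-1}=(s+1)^{-2}E_2^T\big[I,\,-C_f(sI-A_f)^{-1}\big].$$
By series connection, obtain a rational realization
$$\big[\Gamma(s),\ (s+1)^{-2}E_2^T\big]=H_1(sI-A_1)^{-1}[X_1^*,\ \Pi]$$
with $A_1$ well damped. Take
$$A={\rm diag}\{A_0,A_1\},\qquad C=[C_0,0],\qquad H=[0,H_1].$$
Every unobservable eigenvalue belongs to $A_f$ or $A_1$, so $(A,C)$ is detectable.

Next consider $v_0=[1,k,\dots,k^{N-1}]^T$. Its projection on a given eigenspace of $L$ vanishes for at most $N-1$ values of $k$. Hence some $k\in\{1,\dots,N^2\}$, which can be found by rank tests, makes $Lv_0,\dots,L^{d(d+1)}v_0$ independent. Let $\Xi$ have the rows $(L^{(i-1)(d+1)+1}v_0)^T$, $i=1,\dots,d$. Then
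$$\text{the rows of }\ \Xi,\ \Xi L,\ \dots,\ \Xi L^d\ \text{ are linearly independent.}\tag{12}$$
Choose
$$[x_1(0),\dots,x_N(0)]=\begin{bmatrix}C_0^T\Xi\\ \Pi\Xi L\end{bmatrix}.$$
With $\eta_j=\Xi U_j$, the two blocks of $\zeta_j(0)$ are $C_0^T\eta_j$ and $\lambda_j\Pi\eta_j$. Also $\eta_1=\mathbf 0$.

Let the two blocks of an arbitrary $K_\phi$ be $-X_0$ and $-X_1$. Put $Y=C_0(sI-A_0)^{-1}X_0$ and $Z=H_1(sI-A_1)^{-1}X_1$. By (3), $C\tilde\zeta_j=(I+\lambda_jY)^{-1}\Delta^{-1}\eta_j$. Therefore
$$H\tilde\zeta_j=\lambda_j\big[\Gamma-Z(I+\lambda_jY)^{-1}\big]\Delta^{-1}\eta_j,\qquad \Gamma Y=\Theta X_0.\tag{13}$$

**Proof of (E1).** Take $X_0=(\rho/\lambda_2)B_0K_*$ and $X_1=X_1^*$. By Lemma 2(a), all modes are well damped. Since $\Theta B_0=0$, one has $\Gamma Y=0$. Also $Z=\Gamma$, so (13) gives $\mathcal E=0$.

**Proof of (E2).** Suppose that all modes are Hurwitz and $\mathcal E\le\varepsilon$. Fix $s\in\{1,\dots,n\}$, where $\Delta(s)$ and $sI-A_0$ are invertible. Consider
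$$q(\lambda)=\det(I+\lambda Y),\qquad P(\lambda)=\big[q(\lambda)\Gamma-Z\,{\rm adj}(I+\lambda Y)\big]\Delta^{-1}=\sum_{i=0}^dP_i\lambda^i.$$
Let $\bar q\ge1$ be the largest modulus of a coefficient of $q$. It need not be moderate. By (13), $P(\lambda_j)\eta_j=O(\varepsilon)\bar q$. Since
$$\sum_j|P(\lambda_j)\eta_j|^2=\Big\|\sum_{i=0}^dP_i\Xi L^i\Big\|_F^2,$$
(12) and Fact 1 show that $P_i=O(\varepsilon)\bar q$ for every $i$.

Any $d+1$ of the integers $0,\dots,d+1$ determine $q$ by interpolation. So at two of these integers, $\bar q/|q(\lambda)|$ is moderate. At both of them $\Gamma-Z(I+\lambda Y)^{-1}=O(\varepsilon)$, that is,
$$\Gamma-Z+\lambda\Gamma Y=O(\varepsilon)(I+\lambda Y).$$
Subtracting the two relations eliminates $Z$ and gives
$$|\Theta(s)X_0v|\le O(\varepsilon)(|v|+|X_0v|)\quad\text{for all }v.$$

If $\Theta(s)\xi=\mathbf 0$ for $s=1,\dots,n$, then this holds identically, because the numerators have degree less than $n$. By observability of $(A_f,E_2^TC_f)$, this is equivalent to $\xi\in{\rm im}\,B_0$. Lemma 1, applied to the stacked matrices $\Theta(s)$, yields $X_0=O(\varepsilon)+(B_0+O(\varepsilon))K$.

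The matrix $A+\lambda_2K_\phi C$ is block triangular, so its diagonal block
$$A_0-\lambda_2X_0C_0=A_0+O(\varepsilon)-(B_0+O(\varepsilon))(\lambda_2K)C_0$$
is Hurwitz. For small enough $\varepsilon$, this contradicts Lemma 2(b). $\Box$

For graphs such as a star, all but one of the nonzero eigenvalues coincide, and interpolation in $\lambda$ is unavailable. In the next construction, a repeated eigenvalue constrains the rows of the gain, and a single further mode constrains its columns.

*Lemma 4:* A topology with $\lambda_2<\lambda_N$ and a nonzero eigenvalue $\lambda_a$ of multiplicity at least $d$ encodes the instance.

*Proof:* **Construction.** Let
$$A_g={\rm diag}\{A_f^T,-I_d\},\qquad B_g=[C_f,I_d]^T,\qquad C_g=[B_f^T,0].$$
This triple realizes $F^T(s)$, and $B_g$ is injective. Put $\Omega={\rm diag}\{1,\dots,d-2\}$. For a state with blocks $(\alpha,\beta,\gamma)$, define
$$\mathcal A(\sigma)=\begin{bmatrix}-I_d&-C_g&0\\ \sigma B_g&A_g&(\sigma-1)B_gE_2\\0&0&-\Omega\end{bmatrix},\quad
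E=\begin{bmatrix}I_d\\0\\0\end{bmatrix},\quad
X_g=\begin{bmatrix}0\\B_g\\0\end{bmatrix},\quad
\xi=\begin{bmatrix}\mathbf 0\\ \mathbf 0\\ \mathbf 1\end{bmatrix},$$
together with $C=[I_d,0,E_2]$ and $H=[0,I,0]$. Then $\mathcal A(\sigma)=\mathcal A(0)+\sigma X_gC$, and $\mathcal A(0)$ is Hurwitz.

Let $\lambda_b$ be a nonzero eigenvalue farthest from $\lambda_a$. Choose a rational $\sigma_0$ between 0 and $\lambda_a/(\lambda_a-\lambda_b)$, within $\delta$ of the latter. Take $A=\mathcal A(\sigma_0)$, so that $(A,C)$ is detectable. Every gain can be written as $K_\phi=-(\sigma_0/\lambda_a)X_g-X$, and then
$$A+\lambda_jK_\phi C=\mathcal A(\sigma_j)-\lambda_jXC,\qquad\sigma_j=\sigma_0(1-\lambda_j/\lambda_a)\in[-1,1].\tag{14}$$
Here $\sigma_j=0$ at $\lambda_a$, and $\sigma_j=1+O(\delta)$ at $\lambda_b$.

By Fact 2, one can compute a rational $x(0)$ with the following modal components, up to errors $O(\delta)$. There are $d$ modes at $\lambda_a$ that start at the columns of $E$, one mode at $\lambda_b$ starts at $\xi$, and all other modes start at zero.

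For $K'\in\mathbf R^{d\times2}$, the characteristic polynomial of $\mathcal A(\sigma)-EK'E_1^TC$ is
$$\det(sI+\Omega)\det(sI-A_g)\det\big((s+1)I+\sigma F(s)+E_1K'^T\big).\tag{15}$$

**Proof of (E1).** Take $X=(\rho/\lambda_2)EK_*^TE_1^T$. By (15) and Lemma 2(a), all matrices (14) are well damped. For $\sigma_j=0$ the subspace ${\rm im}\,E$ is invariant, and for $\sigma_j=1$ the subspace $\{\alpha=\mathbf 0,\beta=\mathbf 0\}$ is invariant. Both lie in $\ker H$. By Fact 3, the errors $O(\delta)$ in the initial states and in $\sigma_j$ give $\mathcal E=O(\delta)$.

**Proof of (E2).** Suppose that all matrices (14) are Hurwitz and $\mathcal E\le\varepsilon$. Recall that $\delta\le\varepsilon$, and let $s\in\{1,\dots,n\}$.

First consider $\lambda_a$. Put $\Phi=(sI-\mathcal A(0))^{-1}$ and $X_a=\lambda_aX$, and collect the $d$ initial states in $\bar E=E+O(\delta)$. The resolvent identity gives
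$$H\Phi\bar E-H\Phi X_a(I+C\Phi X_a)^{-1}C\Phi\bar E=O(\varepsilon).$$
Since $H\Phi E=0$ and $C\Phi E=I/(s+1)$, it follows that
$$H\Phi X_a=O(\varepsilon)(I+C\Phi X_a).$$
The common kernel of the $n$ matrices $H\Phi$ is the unobservable subspace of $(\mathcal A(0),H)$. It equals ${\rm im}\,E$, because $\beta\equiv\mathbf 0$ forces $B_gE_2\gamma=\mathbf 0$. By Lemma 1, the matrix (14) at $\lambda_b$ has the form
$$\mathcal A(1)+O(\varepsilon)-(E+O(\varepsilon))KC,\qquad K\in\mathbf R^{d\times d}.\tag{16}$$

Next let $\zeta$ be the mode at $\lambda_b$ that starts near $\xi$, and put $v=KC\tilde\zeta(s)$. Then
$$\big(sI-\mathcal A(1)+O(\varepsilon)\big)\tilde\zeta+(E+O(\varepsilon))v=\xi+O(\delta),\qquad H\tilde\zeta=O(\varepsilon).\tag{17}$$
The unperturbed map $(z,v)\mapsto\big((sI-\mathcal A(1))z+Ev,\ Hz\big)$ is injective. Indeed, on its kernel $\beta=\mathbf 0$, and the third, second and first block rows give in turn $\gamma=\mathbf 0$, $\alpha=\mathbf 0$ and $v=\mathbf 0$.

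The unperturbed version of (17) is solved by $\alpha=\mathbf 0$, $\beta=\mathbf 0$, $v=\mathbf 0$ and $\gamma=(sI+\Omega)^{-1}\mathbf 1$. By Fact 1, the actual solution differs from this one by $O(\varepsilon)$. Hence
$$K\big(E_2(sI+\Omega)^{-1}\mathbf 1+O(\varepsilon)\big)=O(\varepsilon).$$
The vectors $(sI+\Omega)^{-1}\mathbf 1$, $s=1,\dots,d-2$, form an invertible Cauchy matrix. Therefore $K(E_2+O(\varepsilon))=O(\varepsilon)$.

Write $K=[K',K'']$ with $K'\in\mathbf R^{d\times2}$. The last relation gives $K''=K'O(\varepsilon)+O(\varepsilon)$. Thus the Hurwitz matrix (16) equals
$$\mathcal A(1)+O(\varepsilon)-(E+O(\varepsilon))K'(E_1^TC+O(\varepsilon)).$$
By (15), the triple $(\mathcal A(1)^T,C^TE_1,E^T)$ satisfies (5). For small enough $\varepsilon$, transposition gives a contradiction with Lemma 2(b). $\Box$

### C. The lower bound and its exception

*Proof of Theorem 1:* Take from the family the graph $G_k$ with $k=d^2(d+1)+1$. It has either at least $d(d+1)$ distinct nonzero eigenvalues or a nonzero eigenvalue of multiplicity at least $d$. By Fact 2, the case can be identified in polynomial time. Since $\lambda_2<\lambda_N$, Lemma 3 or Lemma 4 applies. Complete its data by
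$$B=I_n,\qquad Q=H^TH+\delta I_n,\qquad R=\delta I_n.$$

If the instance is splittable, take $K_\phi$ from (E1) and $K_u=-gI_n$ with $g=2\|A\|+1/\delta$. These gains are admissible, and $\|\zeta_j\|_2$ is moderate. The resolvent of $A-gI_n$ has norm at most $2/g$ on ${\rm Re}\,s\ge0$. So (3) gives $\|\hat\phi_j\|_2=O(1/g)$, and $\|K_u\hat\phi_j\|_2$ is moderate. By (4), $J_{\rm s}\le M\delta$ for a moderate integer $M$ that does not depend on $\delta$.

If the instance is not splittable, (E2) and (4) give $J_{\rm s}>2\lambda_2\varepsilon^2$ for all admissible gains.

Set $J_{\rm s}^*=M\delta$, and choose $\delta\le\varepsilon$ such that $2^{(nN)^c}M\delta\le\lambda_2\varepsilon^2$. Since $n$, $N$, $M$ and $\varepsilon$ do not depend on $\delta$, polynomially many bits suffice. This is the required reduction. $\Box$

*Corollary 1:* Assume ${\rm P}\ne{\rm NP}$, and fix $c$ and a family as in Theorem 1. Every polynomial-time criterion that accepts only feasible budgets rejects some instance on this family whose budget is $2^{(nN)^c}$ times a feasible one.

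*Proof:* Otherwise, running the criterion with the budget $2^{(nN)^c}J_{\rm s}^*$ would distinguish the two cases of Theorem 1. $\Box$

*Remark 2:* Corollary 1 applies to Algorithm 1 of [4] whenever it is run within polynomial time. It also applies to every polynomial-time refinement, for example by mode-dependent Lyapunov functions or slack variables. Admissible gains exist in both cases of Theorem 1 and can be found as in [1], [2].

*Remark 3:* For families such as paths and rings, where Lemma 3 can always be used, Theorem 1 also holds for the usual index with $x_i-x_j$ in place of $\epsilon_{ij}$. The transform of $H\hat x_j$ satisfies (13) with $Z$ replaced by $Z+H(sI-A-BK_u)^{-1}K_\phi$, and the proof of (E2) uses no property of $Z$. In the splittable case, $\|\hat x_j-\zeta_j\|_2=O(1/g)=O(\delta)$.

On the excluded topology all modes have the same dynamics, so the design reduces to one for an isolated system. The next theorem is an application of the classical elimination argument [15], included to show that the exclusion is needed.

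*Theorem 2:* Let $L=\lambda(I_N-N^{-1}\mathbf 1\mathbf 1^T)$, let $(A,B)$ be stabilizable and $(A,C)$ detectable, and put $\Sigma=\sum_{j=2}^N\hat x_j(0)\hat x_j^T(0)$. Then $J_{\min}$ is the infimum of ${\rm tr}(\Sigma W)$ over symmetric $W,Y$ and scalars $\kappa$ such that
$$\begin{bmatrix}W&I\\I&Y\end{bmatrix}>0,\qquad AY+YA^T<BR^{-1}B^T,\qquad A^TW+WA+2\lambda Q<\kappa C^TC.\tag{18}$$

*Proof:* For admissible gains, let $A_c$ be the matrix of one mode in the coordinates $(\hat x_j,\hat\phi_j)$, and let $Q_c$ be the matrix of its integrand in (4). For $\eta>0$, solve $A_c^TP_c+P_cA_c+Q_c=-\eta I$. Let $W$ and $Y$ be the upper left blocks of $P_c$ and $P_c^{-1}$. Then $W\ge Y^{-1}$, and ${\rm tr}(\Sigma W)\to J_{\rm s}$ as $\eta\to0$.

Evaluating the equation on $(v,\mathbf 0)$ with $Cv=\mathbf 0$ gives the third inequality of (18), by Finsler's lemma. Evaluating it on $P_c^{-1}(v,\mathbf 0)$ with $v\ne\mathbf 0$ gives $2v^T(AYv+Bu)+u^TRu<0$ for some $u$. Minimizing over $u$ gives the second inequality. An arbitrarily small increase of $W$ gives the first. So the infimum is at most $J_{\min}$.

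Conversely, assume (18). For small $\eta>0$, the positive definite solution of
$$A^TP+PA-PBR^{-1}B^TP+\eta I=0$$
satisfies $P\le Y^{-1}<W$, by the comparison theorem for Riccati equations. Take
$$K_u=-R^{-1}B^TP,\qquad K_\phi=-\frac{\kappa}{2\lambda}(W-P)^{-1}C^T,$$
and let $V_j=\hat x_j^TP\hat x_j+\zeta_j^T(W-P)\zeta_j$. The sum of $\dot V_j$ and the $j$th integrand of (4) equals
$$-\eta|\hat x_j|^2+\zeta_j^T\big(A^TW+WA+2\lambda Q-\kappa C^TC+\eta I\big)\zeta_j,$$
which is negative definite for small $\eta$. Hence the gains are admissible, and $J_{\rm s}\le\sum_jV_j(0)={\rm tr}(\Sigma W)$. $\Box$

## IV. Extensions to Leader-Following Multiagent Networks

As in [4], let agent 1 be a leader that receives no information and is the root of a spanning tree, and let the interactions among followers be undirected. Denote the Laplacian matrix of the followers by $L_{ff}$, and put $\Lambda_{fl}={\rm diag}\{w_{21},\dots,w_{N1}\}$. Then $L_f=L_{ff}+\Lambda_{fl}$ is positive definite, with eigenvalues $\lambda_2\le\dots\le\lambda_N$.

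One has $\lambda_2=\lambda_N$ if and only if $L_{ff}=0$ and $\Lambda_{fl}=wI$ for some $w>0$. This topology is called a *uniform leader-centered star*.

Since $\phi_1\equiv\mathbf 0$, the variables $x_j-x_1$ and $\phi_j$ obey (3) in an orthonormal eigenbasis of $L_f$, and Definition 2 carries over. The index (2) counts follower edges twice and leader edges once. So its regulation term has the matrix $(2L_{ff}+\Lambda_{fl})\otimes Q$, where
$$L_f\le2L_{ff}+\Lambda_{fl}\le2L_f.\tag{19}$$

*Theorem 3:* The conclusions of Theorem 1 and Corollary 1 hold for every family of such leader-following topologies that contains no uniform leader-centered star. On a uniform leader-centered star, for stabilizable and detectable agents, $J_{\min}$ is given by Theorem 2 with $2\lambda Q$ replaced by $wQ$ and
$$\Sigma=\sum_{j=2}^N(x_j(0)-x_1(0))(x_j(0)-x_1(0))^T.$$

*Proof:* Lemmas 3 and 4 use only the modal equations (3) and the fact that $L$ is rational and symmetric with positive eigenvalues $\lambda_2,\dots,\lambda_N$. Apply them to $L_f$, with $x_1(0)=\mathbf 0$. By (19), the true index lies between one half of (4) and (4). The two bounds in the proof of Theorem 1 become $J_{\rm s}\le M\delta$ and $J_{\rm s}>\lambda_2\varepsilon^2$, so the same choice of $\delta$ works.

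On the uniform star, (3) and (4) hold exactly with $\lambda_j=w$ and $Q/2$ in place of $Q$. The proof of Theorem 2 then applies. $\Box$

*Remark 4:* In [4, Remark 5], the Laplacian matrices of the complete graph and of the leader-centered star serve to relate the budget to the matrix variable. Theorems 1–3 show that these same two graphs are the only ones exempt from the lower bound.

## V. Illustrative Examples

**Example 1** (*Leaderless case*): Let all weights be 1. On the complete graph, Theorem 2 gives $J_{\min}$ with $\lambda=N$. After one edge is deleted, the nonzero eigenvalues are $N$, with multiplicity $N-2$, and $N-2$. Lemma 4 applies with $\lambda_a=N$, $\lambda_b=N-2$ and $A=\mathcal A(N/2)$. So one missing edge makes the least budget NP-hard to approximate, although $\lambda_N/\lambda_2\to1$. At the other extreme, a path has $N-1$ distinct nonzero eigenvalues and is covered by Lemma 3.

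**Example 2** (*Leader-following case*): Let every follower observe only the leader, with weight 1. Then $J_{\min}$ is the value of a semidefinite program. After one unit edge is added between two followers, $L_f$ has the eigenvalue 1, with multiplicity $N-2$, and the eigenvalue 3. Lemma 4 applies with $A=\mathcal A(-1/2)$, so one additional link has the same effect as the deletion in Example 1.

## VI. Conclusion

For the protocol of [4] with given initial states, the least cost budget is the value of a semidefinite program on uniform complete graphs and uniform leader-centered stars. On every efficiently constructible family of growing topologies of the types in [4] that avoids these graphs, it is NP-hard to approximate within $2^{(nN)^c}$ for any fixed $c$. Unless P = NP, no polynomial-time improvement of the criteria in [4] can therefore guarantee even exponentially bounded conservatism for general agents.

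The reductions let both $n$ and $N$ grow and use numbers with polynomially many bits. They make no claim about a fixed agent order, a fixed network, well-conditioned data, or budgets that must hold over a whole ball of initial states. Whether hardness already occurs on a fixed graph, such as a path of three agents, is a natural next question.
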